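# NON-PARAMETRIC ESTIMATION UNDER STRONG DEPENDENCE WHEN THE COVARIATE MOVES SLOWLY

Claude

*Autonomous unpublished manuscript*

With i.i.d. covariates, dependent errors do not slow down the estimation of a regression function up to a constant. We find the best possible rate when the experimenter chooses the covariate in $[0,1]^d$ but can move it by at most $v$ per step, where $nv$ exceeds a constant. For Hölder functions of known smoothness $\beta$, and arbitrary errors of bounded mean square that do not react to the design, the minimax mean integrated squared error over all sequential designs and estimators has order
$$n^{-2\beta/(2\beta+d)}+(nv)^{-2\beta/(2\beta+d-1)}.$$
One differencing procedure attains this rate. Without knowing the dependence, it is also rate-optimal for each Gaussian error spectrum $f$ such that $f(\lambda)$ is non-increasing and $\lambda^2f(\lambda)$ is non-decreasing. We further obtain the minimax rate, logarithms included, when only the total length of the covariate path is limited. In one dimension, even a non-decreasing covariate can separate the regression function from a Lipschitz trend and any stationary errors of bounded variance, and the optimal rate is then $(\log\log n/\log n)^2$.

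**Keywords:** Differencing; experimental design; long-range dependence; minimax rate; non-parametric regression.
**JEL.** C14; C22.

## 1. INTRODUCTION

The literature gives two different pictures of non-parametric regression under long-range dependence (LRD). When equally spaced design points are visited in increasing order, LRD changes the exponent of the optimal rate (Hall and Hart, 1990; Wang, 1996; Johnstone and Silverman, 1997). When the design points are i.i.d., LRD affects the overall level of the regression function, but its shape can be estimated as fast as with independent errors (Csörgő and Mielniczuk, 1999; Efromovich, 1999; Yang, 2001; Kulik and Raimondo, 2009). Zhao et al. (2014) added a time trend and considered
$$Y_i=\mu(X_i)+u_i,\qquad u_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
For i.i.d. $X_i$, they showed that smoothing $Y_i-Y_{i-1}$ gives a variance of the independent-data order, with no need to estimate the dependence.

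An i.i.d. covariate jumps across its range at every step. A dose, a furnace temperature or the position of a scanning instrument cannot do so, and the effect of a slowly moving covariate is easily confused with slowly moving errors. How much movement is needed to make the dependence harmless, and what can be achieved with less? To our knowledge, no minimax theory covers the range between the two pictures.

We answer these questions for $X_i\in[0,1]^d$ under either of the constraints
$$\text{(S)}\quad \max_i|X_i-X_{i-1}|\le v,\qquad\qquad \text{(L)}\quad \sum_i|X_i-X_{i-1}|\le V:=nv .$$
We assume that $V$ exceeds a constant and that $\mu$ lies in a known Hölder ball of smoothness $\beta$. The upper bounds use designs that we construct. The lower bounds hold for all designs, including observational and response-adaptive ones.

Theorem 1 gives the minimax rate under (S) for arbitrary errors of bounded mean square. Theorem 2 shows that the same procedure is optimal separately for each Gaussian spectrum in a class that runs from white noise to the random walk; the two classical rates are end points of its formula. Theorem 3 gives the minimax rate under (L) for errors of bounded mean square. For such errors, under either constraint, the independent-data rate is attainable exactly when $v$ is at least of the order of the usual bandwidth $b_n=n^{-1/(2\beta+d)}$.

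Several ingredients have precedents. Switching against a reference and scanning in crossing directions are established practice in astronomy (Dicke, 1946; Emerson and Gräve, 1988; Tegmark, 1997). Bryk and Mielniczuk (2008) randomized the run order to counter LRD. Noise spread evenly over all time scales was used by Dekel et al. (2014) for a lower bound on bandits with switching costs, and Gan (2026) showed that a logarithmic gain is attainable in that problem. Theorem 3 contains a related gain for regression.

Throughout, $|x|$ is the maximum norm on $\mathbb R^d$ and $\|\cdot\|$ is the $L^2$ or $\ell^2$ norm. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants $c,C$ depend only on $d$, $\beta$, the Hölder radius and the noise bound $\sigma$. The indices $k$ and $h$ in sums run over the dyadic integers $1,2,4,\dots$. For a finite sequence $w$, we put $\hat w(\lambda)=\sum_jw_je^{\mathrm ij\lambda}$.

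## 2. MINIMAX RATES UNDER A SPEED LIMIT

In (1), $\mu$ is identified only up to a constant. We therefore estimate $\mu^\circ=\mu-\int\mu$, with risk $E\|\hat\mu-\mu^\circ\|^2$. Conditions A1–A3 in the Appendix say that $\mu$ belongs to a Hölder ball $\mathcal H$, that $X_i$ may depend on past responses and on a randomization independent of $u$, and that $C_0/n\le v\le1$.

Fix $\sigma>0$, and let $\mathcal U$ be the class of all random sequences with $n^{-1}\sum_iEu_i^2\le\sigma^2$. No stationarity, centring or mixing is required. For a suitable $\sigma$, it contains any bounded trend plus any stationary errors of finite variance. Define
$$\mathcal M_S=\inf\ \sup_{\mu\in\mathcal H,\ u\in\mathcal U}E\|\hat\mu-\mu^\circ\|^2,$$
where the infimum is over all estimators and all designs obeying (S). Define $\mathcal M_L$ in the same way with (L).

**Theorem 1.** Under A1–A3,
$$\mathcal M_S\asymp n^{-2\beta/(2\beta+d)}+V^{-2\beta/(2\beta+d-1)}. \tag{2}$$
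The upper bound is attained by the procedure of Section 3. The lower bound already holds for $g=0$ and stationary Gaussian errors.

The first term is the rate of Stone (1982). In the second, the distance travelled replaces the sample size and the dimension falls by one. For $d=1$ this term is $1/V$ for every $\beta$, which recalls the parametric rate of Castellana and Leadbetter (1986) for density estimation from a continuous path.

A procedure built for the worst errors might be wasteful for milder ones. The next theorem shows that ours is not. Let $\mathcal F$ be the class of positive even functions $f$ on $0<|\lambda|\le\pi$ such that $f(\lambda)$ is non-increasing and $\lambda^2f(\lambda)$ is non-decreasing on $(0,\pi]$. Let $\mathcal U_f$ consist of all $u$ for which
$$E\Big(\sum_iw_iu_i\Big)^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|\hat w|^2f\qquad\text{whenever }\sum_iw_i=0. \tag{3}$$

By *Gaussian errors with spectrum $f$* we mean the following member of $\mathcal U_f$. If $f$ is integrable, $u$ is centred, stationary and Gaussian, with autocovariances $(2\pi)^{-1}\int e^{\mathrm ij\lambda}f$. Otherwise, the increments $u_i-u_{i-1}$ form such a sequence with density $|1-e^{\mathrm i\lambda}|^2f$, and $u_0$ is an independent $N(0,\tau^2)$ variable with $\tau^2\ge f(v)/n$.

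Put $t_k=\min(kv,1)$ and $\omega_n=n^{-1/d}+V^{-1/(d-1)}$, omitting the second term when $d=1$. Define
$$R_n(f)=\omega_n^{2\beta}+\sum_k\min\Big\{k^{-2\beta},\ \frac{k^df(t_k)}n\Big\}. \tag{4}$$

**Theorem 2.** Assume A1–A3 and let $f\in\mathcal F$. The following hold with constants that do not depend on $f$.

(i) The procedure of Section 3, which does not use $f$, has risk $\lesssim R_n(f)$ for all $\mu\in\mathcal H$ and $u\in\mathcal U_f$.

(ii) For Gaussian errors with spectrum $f$, every design obeying (S) and every estimator have maximal risk $\gtrsim R_n(f)$ over $\mathcal H$, even if $f$ is known.

Thus the effective noise level for features of width $1/k$ is $f(t_k)$, the spectrum at the frequency with which the covariate can cross them. The quantity $\omega_n$ is the finest mesh that the path can cover.

**Example 1** (Fractional integration). Let $f(\lambda)=|\lambda|^{-2\delta}$ with $0\le\delta\le1$, and suppose that $T=nv^{2\delta}\ge2$. With constants that also depend on $\delta$,
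$$R_n(f)\asymp b_n^{2\beta}+\omega_n^{2\beta}+\begin{cases}T^{-2\beta/(2\beta+d-2\delta)},&2\delta<d;\\ T^{-1}\log T,&2\delta=d;\\ T^{-1},&2\delta>d.\end{cases}$$
Take $d=1$ and $\alpha=1-2\delta\in(0,1)$. For $v\asymp1/n$ we obtain $n^{-2\beta\alpha/(2\beta+\alpha)}$, the fixed-design rate of Hall and Hart (1990) and Wang (1996). For $v=1$ we obtain the random-design rate $b_n^{2\beta}$. The latter persists down to $v\asymp b_n$ and no further.

**Example 2** (Near unit-root errors). An AR(1) sequence with unit variance and coefficient $1-\kappa\in[0,1)$ has spectral density of order $\kappa/(\kappa^2+\lambda^2)$, and this function belongs to $\mathcal F$. Its value at $t_k$ is largest when $\kappa=t_k$. The least favourable errors in Theorem 1 are of this type: they decorrelate in about the time that the covariate needs to cross the smallest estimable feature.

**Remark 1.** If $\varepsilon\in\mathcal U_f$ and $g$ has Lipschitz constant one, Theorem 2(i) holds with $f(\lambda)+(n^2v\lambda^2)^{-1}$ in place of $f$. The trend therefore costs nothing when $n^2v^3f(v)\ge1$.

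## 3. ESTIMATION VIA DIFFERENCING ALONG SWEEPS

Let $r=\lceil\beta\rceil$, and let $m$ be the smallest dyadic integer with $m\ge2/v$. Let $M$ be the largest dyadic integer with $5dr^dM^{d-1}\max(m,M)\le n$. Put $M'=\max(m,M)$ and $\rho=rM'/m$. Then
$$M^{d-1}M'\asymp n,\qquad 1/M\asymp\omega_n. \tag{5}$$
The *rule of resolution $M$* is $r$-point Gauss–Legendre quadrature on each of $M$ equal subintervals of $[0,1]$. Its weights lie in $(0,1/M]$, and it is exact for piecewise polynomials of degree at most $2r-1$.

**The design.** For each axis $s$, take the lines parallel to it through the nodes $z$ of the $(d-1)$-fold product rule of resolution $M$. Call the weights of this rule $p_z$. When $d=1$ there is one line, of weight one. On each line, mark the nodes $x$ of the rule of resolution $M'$, with weights $q_x$. Cut the line into $m$ equal cells, so that each cell contains $\rho$ nodes.

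Each line receives $\rho$ independently randomized sweeps. A sweep goes once round the cyclic list of cells $1,2,\dots,m,m,\dots,2,1$, starting from a uniformly chosen position in the list. At each visit of the $l$th sweep, we take one observation at the midpoint of the cell and one at its $l$th node. A fair coin decides their order.

A sweep takes $4m$ steps, and $m$ further steps are allowed for reaching its starting point. The design thus obeys (S) and needs at most $n$ steps. The covariate stays still in any remaining time.

**The estimator.** For a node $x$ on the line $z$, define
$$\tilde Y(x,z)=\bar Y+\bar D. \tag{6}$$
Here $\bar Y$ is the mean of the $2\rho$ responses at the midpoint of the cell of $x$. The term $\bar D$ is the mean, over the two visits to $x$, of the response at $x$ minus the midpoint response of the same visit. Without noise, $\tilde Y$ equals $\mu$ at the node.

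We use the piecewise polynomial spaces of Alpert (1993). Let $P_k$ consist of the functions on $[0,1]$ that are polynomials of degree less than $r$ on each of $k$ equal intervals, and let $P_{1/2}$ be the constants. The space $W_k=P_k\ominus P_{k/2}$ has an orthonormal basis of at most $rk$ functions $\psi$. Each has integral zero and is supported on a dyadic interval of length $\min(1,2/k)$, and $\sum_\psi\psi(x)^2\lesssim k$.

The mean-zero functions on the cube form the orthogonal sum of the spaces
$$H_k=\bigoplus_{s=1}^dP_{k/2}^{\otimes(s-1)}\otimes W_k\otimes P_k^{\otimes(d-s)} .$$
The $s$th summand has an orthonormal basis of products $\psi(x_s)\phi(z)$, where $z$ denotes the other coordinates and $\sum_\phi\phi(z)^2\lesssim k^{d-1}$. By Taylor's theorem, the projection $\mu_k$ of $\mu\in\mathcal H$ on $H_k$ satisfies $\|\mu_k\|\le Bk^{-\beta}$ for a known constant $B$.

For $k\le M$, estimate the coefficient of $\psi\phi$ from the lines parallel to axis $s$ by
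$$\sum_zp_z\phi(z)\sum_xq_x\psi(x)\tilde Y(x,z). \tag{7}$$
Since $\int\psi=0$, the weights that (7) puts on any one sweep form a differencing sequence. Its span is about $1/t_k$ steps, the time needed to cross the support of $\psi$. Let $\tilde\mu_k\in H_k$ have the coefficients (7), and set
$$\hat\mu=\sum_{k\le M}\min\big\{1,\ Bk^{-\beta}/\|\tilde\mu_k\|\big\}\,\tilde\mu_k. \tag{8}$$

**Proposition 1.** Assume A1–A3, and let $u$ have finite second moments. Then
$$E\|\hat\mu-\mu^\circ\|^2\lesssim\omega_n^{2\beta}+\sum_{k\le M}\min\{k^{-2\beta},\ \nu_k+\nu_k'\}, \tag{9}$$
where the non-negative variance terms $\nu_k,\nu_k'$ satisfy
$$\nu_k\lesssim\frac{k^d}{n^2}\sum_{i=2}^nE(u_i-u_{i-1})^2,\qquad \sum_{k\le M}k^{1-d}\nu_k'\lesssim\frac1{nV}\sum_{i=1}^nEu_i^2. \tag{10}$$
If $u\in\mathcal U_f$ with $f\in\mathcal F$, then $\nu_k+\nu_k'\lesssim k^df(t_k)/n$.

The term $\nu_k$ depends only on first differences, like the noise term in Theorem 2 of Zhao et al. (2014). The term $\nu_k'$ is the price of moving slowly.

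## 4. COVARIATE PATHS OF LIMITED LENGTH

Under (L) the covariate may rest for a long time and then jump. A jump can be seen at many time scales, and errors of bounded mean square cannot be large at all of them. This produces a logarithmic gain, whose form depends on the dimension.

**Theorem 3.** Assume A1–A3. If $d\ge2$ and $L=\log(e+b_n/v)$, then
$$\mathcal M_L\asymp b_n^{2\beta}+(VL^2)^{-2\beta/(2\beta+d-1)}+V^{-2\beta/(d-1)}. \tag{11}$$
If $d=1$ and $N=V\log^2n$, then
$$\mathcal M_L\asymp b_n^{2\beta}+\frac{\log^2N}{N}. \tag{12}$$
The lower bounds already hold for $g=0$ and stationary Gaussian errors.

**Corollary 1.** Under A1–A3, each of $\mathcal M_S$ and $\mathcal M_L$ is $O(b_n^{2\beta})$ if and only if $b_n/v$ is bounded.

For the ordered design $X_i=i/n$, the functions $\mu$ and $g$ cannot be told apart. This failure is not caused by the ordering.

**Corollary 2.** Let $d=1$ and assume A1–A2. Let $g$ have Lipschitz constant at most one, and let $\varepsilon$ be centred and weakly stationary with variance at most $\sigma^2$. For large $n$, there are a non-random design $X_1\le\dots\le X_n$ and an estimator whose risk is $\lesssim(\log\log n/\log n)^2$, uniformly over $\mu$, $g$ and $\varepsilon$. No non-decreasing design achieves a smaller order.

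Finally, steps of the right size are not enough. A covariate that diffuses, such as a reflected symmetric random walk, can be polynomially worse than the sweeps of Section 3.

**Proposition 2.** Let $\{X_i\}$ be independent of $u$, with $E|X_j-X_i|^2\lesssim v^2|j-i|$, where $nv^2\ge1$ and $n\ge2$. Then every estimator has maximal risk over $\mathcal H\times\mathcal U$ at least
$$c\,(nv^2\log^2n)^{-2\beta/(2\beta+\max(d-2,0))}.$$

## REFERENCES

Alpert, BK. (1993) A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis* **24**: 246–262.

Arias-Castro, E, Candès, EJ and Davenport, MA. (2013) On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* **59**: 472–481.

Bryk, A, Mielniczuk, J. (2008) Randomized fixed design regression under long-range-dependent errors. *Communications in Statistics – Theory and Methods* **37**: 520–531.

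Castellana, JV, Leadbetter, MR. (1986) On smoothed probability density estimation for stationary processes. *Stochastic Processes and their Applications* **21**: 179–193.

Csörgő, S, Mielniczuk, J. (1999) Random-design regression under long-range dependent errors. *Bernoulli* **5**: 209–224.

Daubechies, I. (1988) Orthonormal bases of compactly supported wavelets. *Communications on Pure and Applied Mathematics* **41**: 909–996.

Dekel, O, Ding, J, Koren, T and Peres, Y. (2014) Bandits with switching costs: $T^{2/3}$ regret. *Proceedings of the 46th ACM Symposium on Theory of Computing*. arXiv:1310.2997.

Dicke, RH. (1946) The measurement of thermal radiation at microwave frequencies. *Review of Scientific Instruments* **17**: 268–275.

Efromovich, S. (1999) How to overcome the curse of long-memory errors. *IEEE Transactions on Information Theory* **45**: 1735–1741.

Emerson, DT, Gräve, R. (1988) The reduction of scanning noise in raster scanned data. *Astronomy and Astrophysics* **190**: 353–358.

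Gan, C. (2026) Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.

Gelb, A, Tadmor, E. (1999) Detection of edges in spectral data. *Applied and Computational Harmonic Analysis* **7**: 101–135.

Hall, P, Hart, JD. (1990) Nonparametric regression with long-range dependence. *Stochastic Processes and their Applications* **36**: 339–351.

Johnstone, IM, Silverman, BW. (1997) Wavelet threshold estimators for data with correlated noise. *Journal of the Royal Statistical Society: Series B* **59**: 319–351.

Kulik, R, Raimondo, M. (2009) Wavelet regression in random design with heteroscedastic dependent errors. *Annals of Statistics* **37**: 3396–3430.

Stone, CJ. (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* **10**: 1040–1053.

Tegmark, M. (1997) CMB mapping experiments: a designer's guide. *Physical Review D* **56**: 4514–4529.

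Wang, Y. (1996) Function estimation via wavelet shrinkage for long-memory data. *Annals of Statistics* **24**: 466–484.

Yang, Y. (2001) Nonparametric regression with dependent errors. *Bernoulli* **7**: 633–655.

Zhao, Z, Zhang, Y and Li, R. (2014) Non-parametric estimation under strong dependence. *Journal of Time Series Analysis* **35**: 4–15.

## APPENDIX: ASSUMPTIONS AND PROOFS

**A1** $\mu\in\mathcal H$. With $r=\lceil\beta\rceil$, this means that the partial derivatives of orders $0,\dots,r-1$ are bounded by $A$ on $[0,1]^d$, and that those of order $r-1$ are Hölder with exponent $\beta-r+1$ and constant $A$. The numbers $\beta,A>0$ are known.

**A2** $X_i$ is a measurable function of $(U,Y_1,\dots,Y_{i-1})$, where the random element $U$ is independent of $u$. An estimator is a measurable function of $(U,Y_1,\dots,Y_n)$. A constraint (S) or (L) must hold for every realization.

**A3** $C_0/n\le v\le1$, where $C_0\ge20dr^d$ is a sufficiently large constant depending only on $d$ and $\beta$.

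By considering $|\lambda|\le t$ and $|\lambda|\ge t$ separately, we see that every $f\in\mathcal F$ satisfies
$$\frac{f(t)}{1+\lambda^2/t^2}\le f(\lambda)\le f(t)\Big(1+\frac{t^2}{\lambda^2}\Big),\qquad 0<t\le1. \tag{A.1}$$
Let $w$ have sum zero and partial sums $\bar w$. Since $|1-e^{\mathrm i\lambda}|\le|\lambda|$, (3) and (A.1) give
$$E\Big(\sum_iw_iu_i\Big)^2\le f(t)\big(\|w\|^2+t^2\|\bar w\|^2\big),\qquad u\in\mathcal U_f. \tag{A.2}$$

### Proof of Proposition 1

*Bias.* Without noise, exactness of the quadrature shows that (7) equals $\int\psi\phi\,\mu^{(s)}$. Here $\mu^{(s)}$ is the piecewise tensor polynomial that interpolates $\mu$ at the nodes used for axis $s$. Taylor's theorem gives $\|\mu^{(s)}-\mu\|_\infty\lesssim M^{-\beta}$. By Bessel's inequality, the squared errors of all the noiseless coefficients sum to $O(M^{-2\beta})$.

*Noise.* Fix a sweep and number its visits $j=1,\dots,2m$. Let $I_j$ be the cell and $x_j$ the node of visit $j$. The errors at the node and at the midpoint are $a_j+\xi_je_j$ and $a_j-\xi_je_j$. Here $a_j$ and $e_j$ are the mean and half-difference of $u$ at two fixed consecutive times, and the $\xi_j$ are independent random signs.

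Write $\psi[I]=\int_I\psi=\sum_{x\in I}q_x\psi(x)$. The noise that the sweep contributes to the inner sum of (7) is $G_\psi+G_\psi'$, where
$$G_\psi=\sum_j\xi_je_j\Big\{q_{x_j}\psi(x_j)-\frac{\psi[I_j]}{2\rho}\Big\},\qquad G_\psi'=\frac1{2\rho}\sum_j\psi[I_j]\,a_j .$$
Given $u$, both terms have mean zero. For $G'_\psi$ this holds because each $I_j$ is uniform and $\int\psi=0$. Given $u$, they are also uncorrelated with each other and independent across sweeps.

The total variance of $\tilde\mu_k$ is therefore $\nu_k+\nu_k'$, where
$$\nu_k\lesssim\frac{k^{d-1}}{M^{2d-2}}\sum_{\rm sweeps}\sum_{\psi}EG_\psi^2,\qquad \nu_k'\lesssim\frac{k^{d-1}}{M^{2d-2}}\sum_{\rm sweeps}\sum_{\psi}EG_\psi'^2, \tag{A.3}$$
and $\psi$ runs over the basis of $W_k$. The $k$th term of (8) is the projection of $\tilde\mu_k$ on a ball that contains $\mu_k$. Its distance from $\mu_k$ is at most $\min\{\|\tilde\mu_k-\mu_k\|,2Bk^{-\beta}\}$. The levels $k>M$ contribute $O(M^{-2\beta})$. This proves (9).

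Since $\sum_\psi\psi^2\lesssim k$, $q_x\le1/M'$ and $\rho m=rM'$, we have
$$\sum_\psi EG_\psi^2\lesssim kM'^{-2}\sum_jEe_j^2 .$$
With (5), this gives the first bound in (10).

Next, $G_\psi'=\rho^{-1}\int\psi\alpha$, where $\alpha$ is the step function equal on each cell to the mean of $a_j$ over the two visits to that cell. Bessel's inequality, applied to all levels at once, yields
$$\sum_k\sum_\psi G_\psi'^2\le\rho^{-2}\|\alpha\|^2\le\frac1{4m\rho^2}\sum_{i\in\rm sweep}u_i^2 .$$
As $M^{2d-2}m\rho^2\asymp n^2/m\asymp nV$, the second bound in (10) follows.

*The spectral bound.* Let $u\in\mathcal U_f$. By (A.2), $E(u_i-u_{i-1})^2\le3f(t_k)$, which bounds $\nu_k$. If $k>m$, each $\psi$ is supported in one cell and $G_\psi'=0$.

If $k\le m$, write $G'_\psi=\sum_iw_iu_i$. The weights sum to zero, and $\|w\|^2\lesssim1/(\rho^2m)$. Let $s_i$, with $i$ taken modulo $4m$, be their partial sums when the sweep starts at the beginning of the list. These vanish outside the visits to the support of $\psi$, which take $O(m/k)$ steps. They are bounded by $\rho^{-1}\int|\psi|\lesssim\rho^{-1}k^{-1/2}$. Hence $\|s\|^2\lesssim m/(\rho k)^2$.

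For a uniform start $\theta$ modulo $2m$, the partial sums are $\bar w_i=s_{i+2\theta}-s_{2\theta}$, so $E\|\bar w\|^2\le6\|s\|^2$. Apply (A.2) conditionally on $\theta$, with $t=t_k\le4k/m$. This gives $EG_\psi'^2\lesssim f(t_k)/(\rho^2m)$. There are $O(k)$ functions $\psi$ and $O(M^{d-1}\rho)$ sweeps, so (A.3) and (5) give $\nu_k'\lesssim k^df(t_k)/n$. □

### Tools for the lower bounds

There is a compactly supported orthonormal wavelet $\chi$ of class $C^r$ (Daubechies, 1988). After an integer translation, its support lies in $[0,D]$ for a dyadic integer $D$. For a dyadic cube $Q=\prod_s[l_s/k,(l_s+1)/k]$ of level $k$, put
$$\Psi_Q(x)=\prod_s\chi(Dkx_s-Dl_s).$$
These functions are orthogonal and have integral zero. Each vanishes outside the interior of its cube, and $\|\Psi_Q\|^2\asymp k^{-d}$. Summing over the cubes of level $k$,
$$\sum_Q\Psi_Q(x)^2\lesssim1,\qquad\sum_Q\{\Psi_Q(x)-\Psi_Q(y)\}^2\lesssim\min(1,k|x-y|)^2. \tag{A.4}$$

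Given finitely many amplitudes $a_k\ge0$, use the prior
$$\mu_\zeta=\sum_ka_k\sum_{Q\text{ of level }k}\zeta_Q\Psi_Q,$$
with independent uniform signs $\zeta_Q$. Each inner sum has Hölder norm $O(k^\beta)$, so $\mu_\zeta\in\mathcal H$ if $\sum_ka_kk^\beta\le c$. When $\beta<1$ it suffices that $\max_ka_kk^\beta\le c$, because $\sum_kk^{-\beta}\min(1,k|x-y|)\lesssim|x-y|^\beta$.

The next lemma is Assouad's argument, in the form used for adaptive designs by Arias-Castro et al. (2013).

**Lemma 1.** Assume A2.

(i) Let $u\sim N(0,\Gamma)$ with $\Gamma$ non-singular. Put $x^Q=(\Psi_Q(X_i))_i$ and
$$\mathcal E_k=E\sum_{Q\text{ of level }k}(x^Q)^\top\Gamma^{-1}x^Q,$$
where the expectation includes the prior. The Bayes risk is at least
$$c\sum_ka_k^2\Big(1-a_k\sqrt{\mathcal E_k/k^d}\Big). \tag{A.5}$$

(ii) For any error law and any design obeying (L) with $V\ge1$, the maximal risk over $\mathcal H$ is $\gtrsim\omega_n^{2\beta}$.

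*Proof.* Let $\Delta_Q$ be the prior mean of the total variation distance between the laws of $(U,Y)$ under $\zeta$ and under $\zeta$ with $\zeta_Q$ reversed. Any guess of $\zeta_Q$ is wrong with probability at least $(1-\Delta_Q)/2$. By Bessel's inequality, the Bayes risk is at least
$$c\sum_ka_k^2k^{-d}\sum_{Q\text{ of level }k}(1-\Delta_Q).$$

(i) Write $\Gamma^{-1}=\Lambda^\top\Lambda$ with $\Lambda$ lower triangular. Given $U,Y_1,\dots,Y_{i-1}$, the variable $(\Lambda Y)_i$ is normal with mean $(\Lambda\mu(X))_i$ and variance one. By the chain rule, reversing $\zeta_Q$ gives Kullback–Leibler divergence $2a_k^2E_\zeta\|\Lambda x^Q\|^2$. The inequalities of Pinsker and Jensen then give $k^{-d}\sum_Q\Delta_Q\le a_k(\mathcal E_k/k^d)^{1/2}$.

(ii) Run the two experiments with the same $(U,u)$. They agree unless the path enters the interior of $Q$, so $\Delta_Q$ is at most the probability of that event. Cut the path whenever it has moved by more than $1/k$ since the last cut. This shows that it enters at most $\min\{n,3^d(1+kV)\}$ open cubes of level $k$. That number is at most $k^d/2$ for some dyadic $k\lesssim1/\omega_n$. Use this level alone, with $a_k=ck^{-\beta}$. □

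To bound $\mathcal E_k$, we use $x^\top\Gamma^{-1}x=\sup_w(w^\top x)^2/(w^\top\Gamma w)$. For stationary Gaussian errors with spectrum $f$, Parseval's identity and the Cauchy–Schwarz inequality give
$$x^\top\Gamma^{-1}x\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat x|^2}{f} \tag{A.6}$$
for every finitely supported extension of $x$ to $\mathbb Z$.

For non-integrable $f$, extend $w$ by $w_0=-\sum_{i\ge1}w_i$. Then $w^\top\Gamma w=\tau^2w_0^2+(2\pi)^{-1}\int|\hat w|^2f$ and $w^\top x=\sum_{i\ge0}w_ix_i-w_0x_0$. Hence (A.6) holds with the additional term $x_0^2/\tau^2$.

### Proof of Theorem 2 and Remark 1

Part (i) follows from Proposition 1. Its proof uses (3) only for weights supported in one sweep. For such zero-sum weights, summation by parts gives
$$\Big\{\sum_iw_ig(i/n)\Big\}^2\le\frac{4m}{n^2}\|\bar w\|^2\lesssim\frac1{n^2v}\int_{-\pi}^\pi\frac{|\hat w|^2}{\lambda^2}\,d\lambda .$$
Together with $t_k^2f(t_k)\ge v^2f(v)$, this proves Remark 1.

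For (ii), Lemma 1(ii) supplies the term $\omega_n^{2\beta}$. Prolong the path at both ends by moving to the origin at speed at most $v$ and staying there. The moves take $O(1/v)=O(n)$ steps. Every $x^Q$ is now finitely supported, since $\Psi_Q(0)=0$.

By (A.1), (A.4), (A.6) and $|\lambda|\lesssim|1-e^{\mathrm i\lambda}|$,
$$\mathcal E_k\lesssim\frac1{f(t_k)}E\sum_Q\sum_i\Big\{(x_i^Q)^2+\frac{(x^Q_i-x^Q_{i-1})^2}{t_k^2}\Big\}\lesssim\frac n{f(t_k)}.$$
In the non-integrable case the additional term is $O(\tau^{-2})$, which obeys the same bound because $f(v)\ge f(t_k)$. Take $a_k^2=c\min\{k^{-2\beta},k^df(t_k)/n\}$ with $c$ small. Every level used in the prior then contributes at least $a_k^2/2$ to the sum in (A.5).

If $\beta<1$, use finitely many levels that carry half of the sum in (4). If $\beta\ge1$, the numbers $y_k=k^{2\beta+d}f(t_k)/n$ satisfy $y_{2k}\ge2^{2\beta+d-2}y_k\ge2y_k$. In that case use the levels up to and including the first with $y_k\ge1$. Then $\sum_ka_kk^\beta\lesssim\sqrt c$, and the omitted terms of (4) total at most a constant times the last retained one. In both cases the prior is supported in $\mathcal H$, and (ii) follows. □

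### Proof of Theorem 1

Let $K$ be a dyadic integer of order $\min\{n^{1/(2\beta+d)},V^{1/(2\beta+d-1)}\}$. Then (2) has order $K^{-2\beta}$, and $\min(n,KV)\asymp K^{2\beta+d}$. For $u\in\mathcal U$, Proposition 1 bounds the risk by a constant times
$$\omega_n^{2\beta}+K^d/n+K^{d-1}/V+K^{-2\beta}\lesssim K^{-2\beta}.$$

Conversely, $f(\lambda)=\sigma^2t_K/(t_K^2+\lambda^2)$ belongs to $\mathcal F$ and gives errors of variance at most $\sigma^2$. Moreover, $K^df(t_K)/n\asymp K^d/\min(n,KV)\asymp K^{-2\beta}$. Theorem 2(ii) gives the lower bound. □

### Proof of Theorem 3: lower bounds

For white noise, $\mathcal E_k\lesssim n$ under any design. The single level $k\asymp1/b_n$ in (A.5) gives the term $b_n^{2\beta}$. Lemma 1(ii) gives the last term of (11).

For the remaining terms, let $0<t\le1$ and $L_t=\log(e/t)$. Take Gaussian errors with spectrum
$$f(\lambda)=\frac{\sigma^2}{L_t(t+|\lambda|)} .$$
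Their variance is at most $\sigma^2$. If $t\le|\lambda|\le\pi$, some dyadic $h\le1/t$ has $1/2\le h|\lambda|\le\pi$. Therefore
$$t+|\lambda|\lesssim t+\sum_{h\le1/t}h^{-1}|1-e^{\mathrm ih\lambda}|^2,\qquad|\lambda|\le\pi.$$

Put $X_i=0$ for $i\notin\{1,\dots,n\}$. Then (A.4) and (A.6) give
$$\mathcal E_k\lesssim L_t\Big\{tn+\sum_{h\le1/t}\frac1h\,E\sum_{i\in\mathbb Z}\min(1,k|X_{i+h}-X_i|)^2\Big\}. \tag{A.7}$$
The sum over $h$ has $O(L_t)$ terms. Under (L), we also have $\sum_i|X_{i+h}-X_i|\le h(V+2)$.

*The case $d\ge2$.* We may assume $v\le b_n$, since otherwise the middle term of (11) is at most the first. Choose a dyadic $k\asymp(VL^2)^{1/(2\beta+d-1)}$ and take $t=t_k$. Since $kv\gtrsim(v/b_n)^{(2\beta+d)/(2\beta+d-1)}$, we have $L_t\lesssim L$. Using $\min(1,y)^2\le y$ in (A.7), we obtain $\mathcal E_k\lesssim kVL^2\asymp k^{2\beta+d}$. Now (A.5), with $a_k=ck^{-\beta}$, gives the middle term.

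*The case $d=1$.* Take $t=1/n$. For $y\ge0$,
$$\sum_kk^{-1}\min(1,ky)^2\le4y .$$
Hence (A.7) gives a joint bound for all levels: $\sum_k\mathcal E_k/k\le CN$.

Let $J$ be the largest integer with $J2^{2\beta(J-1)}\le N$, so that $J\asymp\log N$. Use the first $J$ levels with a common amplitude $a$, where $a^2=cJ/N$. For small $c$ the prior is supported in $\mathcal H$. By the Cauchy–Schwarz inequality, the sum in (A.5) is at least
$$a^2\big(J-a\sqrt{CJN}\big)\gtrsim J^2/N. \qquad\square$$

### Proof of Theorem 3: upper bounds

The construction has three ingredients.

*Interpolation.* Let $\mathcal G_k$ be the grid of spacing $1/(rk)$ in the cube. Its edges join neighbouring points, and $\nabla_e\mu$ denotes the difference of $\mu$ along the edge $e$. Let $\mathcal I_k$ be tensor interpolation of degree $r$ at the points of $\mathcal G_k$ on each cube of level $k$, and put $\mathcal I_{1/2}\mu=\mu(0)$. Then $\|\mathcal I_K\mu-\mu\|_\infty\lesssim K^{-\beta}$.

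The quantity $(\mathcal I_k-\mathcal I_{k/2})\mu(x)$ is a linear combination, with bounded coefficients, of the values of $\mu$ on $\mathcal G_k$ in one cube of side $\min(1,2/k)$. It vanishes for constant $\mu$, so it can be written in terms of edge differences. Thus
$$\mathcal I_K\mu(x)-\mu(0)=\sum_{k\le K}\ \sum_{e\text{ in }\mathcal G_k}c_e(x)\nabla_e\mu,\qquad\sum_{e\text{ in }\mathcal G_k}|c_e(x)|\lesssim1. \tag{A.8}$$
We insert estimates of $\nabla_e\mu$ in (A.8) and subtract the integral of the result. The risk is at most a constant times $K^{-2\beta}$ plus the largest pointwise mean square of the noise in (A.8).

*Differences at many lags.* Suppose that a list of design points rests at one end of $e$ for $H$ steps, spends $q$ steps elsewhere, and then rests at the other end for $H$ steps. For $q\le h\le H$, subtract the mean of the $h$ responses just before the gap from the mean of the $h$ responses just after it. The signal part is $\nabla_e\mu$. The weights $w$ sum to zero, and for $0<|\lambda|\le\pi$,
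$$|\hat w(\lambda)|=\big|1-e^{\mathrm i(q+h)\lambda}\big|\,\Big|\frac{\sin(h\lambda/2)}{h\sin(\lambda/2)}\Big|\le2\pi\min\Big(h|\lambda|,\frac1{h|\lambda|}\Big). \tag{A.9}$$
The right side sums to at most $8\pi$ over all dyadic $h$. An average over $\ell$ distinct dyadic lags therefore has $\sup|\hat w|\le8\pi/\ell$. This is a dyadic version of the conjugate Fourier sums used to measure jumps; see Gelb and Tadmor (1999).

*Frames.* A frame is a block of $T$ consecutive times in which a list of $T$ points is visited cyclically, from an independent uniform start. Attach zero-sum weights $w$ to the positions of the list. Given $u$, the weighted noise has mean zero. By the discrete Parseval identity, its variance is at most
$$\sup|\hat w|^2\cdot\frac1T\sum_{i\in\rm frame}u_i^2. \tag{A.10}$$
A list shorter than $T$ is padded by repeating its last point with weight zero. After the last frame the covariate stays still.

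*The case $d\ge2$.* If $b_n/v$ is at most a large constant, Theorem 1 suffices. Otherwise, choose a dyadic $K$ and a positive integer $R$ with
$$K\asymp\min\{(VL^2)^{1/(2\beta+d-1)},V^{1/(d-1)}\},\qquad R\asymp V/K^{d-1}.$$
For each $k\le K$, give every edge of $\mathcal G_k$ a run of $R_k=\lceil R\sqrt{K/k}\rceil$ frames. The list of each frame rests first at one end of the edge and then at the other, with no gap.

Order the edges of each level along a snake-like path through its grid. Then shift the whole sequence of frames cyclically by a uniformly chosen number of frames. The length of the path is at most
$$C\sum_{k\le K}R_kk^{d-1}\lesssim RK^{d-1}.$$
This is at most $V$ if the constants in $K$ and $R$ are small, which A3 permits.

The number $F$ of frames satisfies $F\lesssim RK^d\lesssim VK$. Also $K\lesssim1/b_n$, because $VL^2\lesssim nb_n$. Each frame can thus have $T=\lfloor n/F\rfloor\gtrsim b_n/v$ steps. Put $\ell=\lfloor\log_2T\rfloor\gtrsim L$ and $H=2^{\ell-1}$. Estimate $\nabla_e\mu$ by averaging over the lags $1,2,4,\dots,H$ and over the $R_k$ frames of $e$.

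Given $u$ and the shift, the errors of different frames are independent and centred. Averaging (A.10) over the shift and over $u$ shows that each has mean square $O(\ell^{-2})$. The noise in (A.8) therefore has mean square at most
$$C\sum_{k\le K}\frac1{R_k\ell^2}\lesssim\frac{K^{d-1}}{VL^2}\lesssim K^{-2\beta}.$$
This proves (11).

*The case $d=1$.* Fix a small $c\in(0,1/4)$. If $V>n^c$, or if $n$ is bounded, then $N^{-1}\log^2N\gtrsim1/V$ and Theorem 1 suffices. Otherwise, put
$$J=1+\Big\lceil\frac{\log_2N}{2\beta}\Big\rceil,\qquad K=2^{J-1},\qquad\ell=\Big\lfloor\frac{\log_2n}{2J}\Big\rfloor-3 .$$
For $c$ small and $n$ large, we have $\ell\ge1$, $\ell\asymp\log n/\log N$ and $K^{-2\beta}\le1/N$.

We build one non-decreasing list, a staircase, that serves all $J$ levels. For $k\le K$, let $S_k=2^{(\ell+3)(1+\log_2(K/k))}$. To *cross* an edge of $\mathcal G_k$:

1. Rest for $S_k$ steps at its left end.
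2. If $k<K$, cross its two halves in order, as edges of $\mathcal G_{2k}$.
3. Rest for $S_k$ steps at its right end.

By induction, a crossing takes at most $4S_k$ steps. For $k<K$, its middle part takes at most $8S_{2k}=2^{-\ell}S_k$ steps. The staircase crosses the $r$ edges of $\mathcal G_1$ in order, and has at most $4rS_1\le4r\sqrt n$ entries.

For an edge of $\mathcal G_k$, average the differences at the lags $h=2^{-j}S_k$, $0\le j<\ell$. These lags exceed the gap, so (A.9) applies. Different levels use disjoint sets of dyadic lags. Hence, for each $x$, the weights of the entire sum (A.8) satisfy
$$|\hat w(\lambda)|\lesssim\frac1\ell\sum_h\min\Big(h|\lambda|,\frac1{h|\lambda|}\Big)\lesssim\frac1\ell . \tag{A.11}$$

Run the staircase in $R=\lfloor V/3\rfloor$ frames of $\lfloor n/R\rfloor\ge4r\sqrt n$ steps each, and average the results. Each frame, with the move to its start, uses length at most three. By (A.10) and (A.11), the noise has mean square at most $C/(R\ell^2)\lesssim N^{-1}\log^2N$. This proves (12). □

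### Proofs of Corollaries 1 and 2

The ratio of (2) to $b_n^{2\beta}$ is $1+(b_n/v)^{2\beta/(2\beta+d-1)}$. Since $\mathcal M_L\le\mathcal M_S$, it remains to show that $\mathcal M_L/b_n^{2\beta}\to\infty$ when $b_n/v\to\infty$.

For $d\ge2$, this ratio is $\gtrsim\{b_n/(vL^2)\}^{2\beta/(2\beta+d-1)}$, which diverges. For $d=1$, it is $\gtrsim(b_n/v)(\log N/\log n)^2$. Either $V\ge\sqrt{nb_n}$, in which case $\log N\gtrsim\log n$, or else $b_n/v\ge\sqrt{nb_n}$. The ratio diverges in both cases, which proves Corollary 1.

For Corollary 2, run the staircase for $V=C_0$ once from its beginning, and then stay at $1$. By the spectral representation of $\varepsilon$ and (A.11), the pointwise variance is $O(\ell^{-2})$, with $\ell\asymp\log n/\log\log n$. The weights sum to zero, have absolute sum $O(J)$ and occupy $O(\sqrt n)$ consecutive times. The trend thus adds a bias of $O(J/\sqrt n)$. The squared interpolation error is $O(\log^{-2}n)$, and the upper bound follows. A non-decreasing path obeys (L) with $V=C_0$, so Theorem 3 gives the lower bound. □

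### Proof of Proposition 2

Inequality (A.7) holds for every design. Take $t=1/n$. For each $h$, at most $2h$ non-zero terms involve a time outside $\{1,\dots,n\}$, and the expectations of the others sum to $O(nk^2v^2h)$. Hence $\mathcal E_k\lesssim k^2T$, where $T=nv^2\log^2n$.

If $d\le2$, apply (A.5) with $k=1$ and $a_1^2=c/T$. If $d\ge3$, apply it with a single level $k\asymp T^{1/(2\beta+d-2)}$ and $a_k=ck^{-\beta}$. □
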